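# ROBUST LEAST SQUARES WITH LAYERED UNCERTAINTY: DIMENSION-FREE GUARANTEES AND THEIR COMPUTATIONAL LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghaoui and Lebret bounded the worst-case residual of a least-squares problem with linear-fractional uncertainty by a semidefinite program (SDP). We study the accuracy of this bound for *layered* problems, in which real perturbation blocks are arranged in $d$ layers, with no feedback and no parameter shared between layers. Let $s$ bound the size of the repeated scalar blocks. For every $K\ge1$, the SDP bound at perturbation level $\rho$ is at most $\exp(115\,sd/K^2)$ times the true worst-case residual at level $K\rho$. For $K=6d\sqrt s$ the factor can be dropped. Neither estimate depends on the dimensions of the data, the number of blocks, or the size of the full blocks. The exponent is optimal up to an absolute constant: for $K\ge\sqrt s$, no polynomial-time algorithm achieves a factor below $\exp(10^{-6}sd/K^2)/(2\sqrt s)$ unless P = NP. If a parameter may occur in two layers, then already for three layers it is NP-hard to achieve any constant factor with any constant $K$.

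**Key words.** robust least squares, linear-fractional uncertainty, semidefinite programming, matrix cube theorem, Grothendieck inequality, hardness of approximation

**AMS subject classifications.** 90C22, 90C17, 65F20, 46B28, 68Q17

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces. We set $\langle X,Y\rangle=\mathbf{Tr}\,X^TY$ and $\|X\|_F^2=\langle X,X\rangle$. Inequalities between symmetric matrices refer to the semidefinite order, and $\oplus$ is the direct sum. The vector of ones is $\mathbf 1$, and the $j$th coordinate vector is $\mathbf 1_j$. The real Grothendieck constant is $\kappa_G<1.783$.

## 1. Introduction

Consider a system $Ax\simeq b$, with $A\in\mathbf R^{n\times m}$, whose data depend on an unknown matrix $\Delta\in\mathbf R^{N\times N}$ through

$$[\,\mathbf A(\Delta)\ \ \mathbf b(\Delta)\,]=[\,A\ \ b\,]+L\Delta(I-D\Delta)^{-1}[\,R_A\ \ R_b\,].\tag{1}$$

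The perturbation lies in a subspace $\mathcal D$ of matrices $\Delta_1\oplus\cdots\oplus\Delta_p$ whose blocks vary independently. Each block is either *full* (an arbitrary real square matrix) or a *repeated scalar* $\delta_iI$. Blocks of size one count as full. The worst-case residual and its optimal value are

$$r(\rho,x)=\max_{\Delta\in\mathcal D,\ \|\Delta\|\le\rho}\|\mathbf A(\Delta)x-\mathbf b(\Delta)\|,\qquad \phi(\rho)=\inf_x r(\rho,x).\tag{2}$$

This is the linear-fractional robust least-squares problem of El Ghaoui and Lebret [8, section 5]. They showed that evaluating $r$ is NP-hard. Using the scalings of [9], they constructed an upper bound $\bar r(\rho,x)$ that one SDP minimizes over $x$. The bound is exact for a single full block, and under a condition that can be tested at the optimum. This leaves two questions. How much does the SDP lose in other cases? Could another efficient method lose less?

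For affine dependence ($D=0$), the loss is controlled by Nesterov's theorem [18] and by the matrix cube theorems of Ben-Tal, Nemirovski, and Roos [2, 3]; see also [1, 12]. The matrix cube theorems compare the relaxation at level $\rho$ with the true problem at a level $K\rho$, where $K$ does not depend on the number of blocks.

For nonlinear dependence, the general results are negative. With feedback, the related structured singular value is hard to approximate [10], and the gap to its scaling bound can be arbitrarily large [21]. Grothendieck's inequality fails for general trilinear forms [5]. In the related problem of bounding Lipschitz constants of neural networks, Wang, Prakriya, and Jha [22] obtain constant factors for one hidden layer and give an SDP, without such a guarantee, for deeper networks. We know of no published dimension-free guarantee for the following class.

Partition $D$ conformally with $\Delta$. We call the problem *layered, of depth $d$*, if each block $i$ can be assigned a layer $t(i)\in\{1,\dots,d\}$ so that

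$$D_{ij}=0\quad\text{unless}\quad t(i)>t(j).\tag{3}$$

A block may thus feed any later layer. The *multiplicity* $s$ is the largest size of a repeated scalar block outside the first layer, with $s=1$ if there is none.

Affine problems have $d=s=1$. A product of $d$ independent interval or norm-bounded matrices has depth $d$ and multiplicity one. So does least-squares tracking over $d$ time steps, when the system matrix has interval errors that vary independently in time.

Our main result is that every layered problem satisfies, for all $x$, $\rho>0$, and $K\ge1$,

$$r(\rho,x)\ \le\ \bar r(\rho,x)\ \le\ \exp\!\Big(\frac{115\,sd}{K^2}\Big)\,r(K\rho,x).\tag{4}$$

An enlargement of the uncertainty of order $\sqrt{sd}$ therefore makes the SDP accurate within a constant, however large the problem is. A larger enlargement removes the factor altogether:

$$\bar r(\rho,x)\le r(6d\sqrt s\,\rho,\,x).\tag{5}$$

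For $s=1$, the linear growth in (5) cannot be improved for this SDP.

We then show that the exponent in (4) is intrinsic to the problem. For $K\ge\sqrt s$, no polynomial-time algorithm can replace the factor in (4) by one below $\exp(10^{-6}sd/K^2)/(2\sqrt s)$, unless P = NP. In particular, for $s=1$ and a fixed factor larger than one, the enlargement needed is of order $\sqrt d$, and the SDP of [8] attains this order.

Independence between layers is essential. With three layers and each parameter used at most twice, every constant factor is NP-hard to achieve, for every constant $K$.

Section 2 collects preliminary results. Section 3 treats products with no nominal part. Section 4 proves (4) and (5). Section 5 gives the hardness results, and section 6 gives examples.

## 2. Preliminary results

In sections 2–4 the problem is layered. We fix $x$, drop it from the notation, and put $a=Ax-b$ and $c=R_Ax-R_b$. The residual vector is

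$$e(\Delta)=a+Lu,\qquad u=\Delta(c+Du).$$

### 2.1. The semidefinite bound

Let $\mathcal S$ and $\mathcal G$ consist of the symmetric and the skew-symmetric matrices that commute with $\mathcal D$. These matrices are block diagonal. On a full block, $S\in\mathcal S$ is a multiple of the identity and $G\in\mathcal G$ vanishes. On a repeated scalar block there is no further restriction.

The bound $\bar r(1)$ is the infimum of those $\lambda$ for which some $S\in\mathcal S$, $S>0$, and $G\in\mathcal G$ make the quadratic form

$$\lambda(\|y\|^2+\tau^2)+2\tau(a^Ty+c^Tw)+w^TSw-q^TSq+2q^TGw,\qquad q=L^Ty+D^Tw,\tag{6}$$

positive definite in $(y,w,\tau)$. This is inequality (38) of [8], with the condition $S>0$ of their Lemma 2.3 made explicit. To define $\bar r(\rho)$, replace $(L,D)$ by $(\rho L,\rho D)$. The inequality $r\le\bar r$ is [8, Theorem 5.2].

A *lifted perturbation* is a linear map $\mathcal X$ on $\mathbf R^{N\times h}$, for some $h\ge1$, that acts on the $i$th block row by a map $\mathcal X_i$ of the following kind.

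- For a full block, $\mathcal X_i$ is any linear contraction in the Frobenius norm.
- For a repeated scalar block, $\mathcal X_i(V)=VX_i$, where $X_i\in\mathbf R^{h\times h}$ and $\|X_i\|\le1$.

For $\tau\in\mathbf R^h$, the *lifted residual* is

$$e(\rho\mathcal X,\tau)=a\tau^T+LU,\qquad U=\rho\,\mathcal X(c\tau^T+DU).$$

By (3), the second equation determines $U$ one layer at a time. The next lemma is a finite-dimensional form of the known link between scalings and operator-valued perturbations; see, e.g., [17].

**LEMMA 2.1.** *We have $\bar r(\rho)\le\sup\|e(\rho\mathcal X,\tau)\|_F$, the supremum being over all $h$, all lifted perturbations, and all unit vectors $\tau$. Equality holds if all blocks are full.*

*Proof.* See Appendix A. ∎

### 2.2. Product form

Let $B_i$ be the $i$th block column of $[L^T\ D^T]^T$. For $\zeta=(y,v)\in\mathbf R^{n+N}$, put $P\zeta=y$ and $C_i\zeta=v_i$. With $\zeta_0=(a,c)$,

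$$e(\Delta)=P\,(I+E_d(\Delta))\cdots(I+E_1(\Delta))\,\zeta_0,\qquad E_t(\Delta)=\sum_{t(i)=t}B_i\Delta_iC_i.\tag{7}$$

Indeed, by (3), the component $v_i$ has reached its final value $(c+Du)_i$ when layer $t(i)$ is applied. The same formula gives the lifted residual, with $\zeta_0\tau^T$ in place of $\zeta_0$ and $E_t(\mathcal X)Z=\sum B_i\mathcal X_i(C_iZ)$.

For a repeated scalar block in the first layer, we multiply $C_i$ on the left by the orthogonal projector onto the span of $c_i$. This changes neither residual. After this step, $\mathbf{Rank}\,C_i\le s$ for every repeated scalar block.

Conversely, let $T_t=A_t+\sum_{t(i)=t}B_i\Delta_iC_i$, with arbitrary matrices of compatible sizes. Then any product $T_d\cdots T_1\zeta_0$ is the residual of a layered problem, with data

$$a=A_d\cdots A_1\zeta_0,\qquad c_i=C_iA_{t(i)-1}\cdots A_1\zeta_0,$$

$$L_j=A_d\cdots A_{t(j)+1}B_j,\qquad D_{ij}=C_iA_{t(i)-1}\cdots A_{t(j)+1}B_j\quad(t(i)>t(j)).$$

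We describe our lower-bound instances in this form.

### 2.3. Extending a seminorm to matrices

Let $\nu$ be a seminorm on $\mathbf R^k$. Call a finite family of vectors $\xi_j$ *admissible* if $\sum_j|\xi_j^T\zeta|\le\nu(\zeta)$ for all $\zeta$. For $Z\in\mathbf R^{k\times h}$, define

$$\hat\nu(Z)=\sup\Big\{\sum_j\|\xi_j^TZ\|\ :\ (\xi_j)\text{ admissible}\Big\}.$$

This is the classical 1-summing norm of $Z^T$. It is a seminorm, and it is at most the sum of $\nu$ over the columns of $Z$.

**LEMMA 2.2.**

(i) *If $\nu'(T\zeta)\le\beta\nu(\zeta)$ for all $\zeta$, then $\hat\nu'(TZ)\le\beta\hat\nu(Z)$.*

(ii) *$\hat\nu(\zeta\tau^T)\le\nu(\zeta)\|\tau\|$.*

(iii) *If $\sum_i\|M_i\zeta\|\le\beta\nu(\zeta)$ for all $\zeta$, then $\sum_i\|M_iZ\|_F\le\beta\hat\nu(Z)$.*

(iv) *If $\nu=\|\cdot\|_\infty$ and the rows of $Y$ have norm at most one, then $\hat\nu(Y)\le\kappa_G$.*

*Proof.* Parts (i) and (ii) follow from the definition. Part (iv) is Grothendieck's inequality [19].

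For (iii), absorb $\beta$ into $\nu$. Let $g$ be $\sqrt{\pi/2}$ times a standard Gaussian vector, so that $\mathbf E|g^Tv|=\|v\|$. Jensen's inequality, applied to the vector of absolute values of the entries of $g^TV$, gives $\mathbf E\|g^TV\|\ge\|V\|_F$.

Let $g'$ be the conditional expectation of $g$ on a finite partition. Then $\mathbf E|g'^Tv|\le\|v\|$. Hence the values of the vectors $M_i^Tg'$, weighted by their probabilities, form an admissible family, and $\sum_i\mathbf E\|g'^TM_iZ\|\le\hat\nu(Z)$. Now refine the partition so that $g'\to g$ in $L^1$. ∎

## 3. Cascades

A *stage* is an expression $M(\Delta)=\sum_{i\in\mathcal I}B_i\Delta_iC_i$, where $\mathcal I$ is a set of blocks. The matrices $B_i,C_i$ are now arbitrary, except that $\mathbf{Rank}\,C_i\le s$ for repeated scalar blocks. The lift of the stage is $M(\mathcal X)Z=\sum B_i\mathcal X_i(C_iZ)$. Put

$$\kappa=\kappa_G\sqrt s.$$

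The following lemma is a variant of Krivine's form of Grothendieck's inequality for Banach lattices [14]. Its proof treats one variable at a time, as in the multilinear inequalities of Blei and Tonge [4, 20].

**LEMMA 3.1.** *Let $M$ be a stage and let $\nu,\nu'$ be seminorms. Suppose that $\nu'(M(\Delta)\zeta)\le\beta\nu(\zeta)$ for all $\zeta$ and all $\Delta\in\mathcal D$ with $\|\Delta\|\le1$. Then every lifted perturbation satisfies*

$$\hat\nu'(M(\mathcal X)Z)\le\kappa\beta\,\hat\nu(Z).$$

*Proof.* Let the rows of $\Xi$ form an admissible family for $\nu'$. For every vector $y$,

$$\sum_i y^T\Xi B_i\Delta_iC_i\zeta\le\beta\|y\|_\infty\nu(\zeta).$$

Define bilinear maps

$$H_i(y,\zeta)=\begin{cases}(B_i^T\Xi^Ty)\otimes(C_i\zeta)&\text{for a full block},\\ (B_i^T\Xi^Ty)^T(C_i\zeta)&\text{for a repeated scalar block}.\end{cases}$$

Maximizing over each block separately gives $\sum_i\|H_i(y,\zeta)\|\le\beta\|y\|_\infty\nu(\zeta)$.

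Let $Y$ have rows of norm at most one, and write $y_l,z_l$ for the columns of $Y,Z$. Apply Lemma 2.2(iii) in the variable $\zeta$, and then (iii) and (iv) in the variable $y$. We obtain

$$\sum_i\Big(\sum_{l,l'}\|H_i(y_l,z_{l'})\|^2\Big)^{1/2}\le\kappa_G\beta\,\hat\nu(Z).\tag{8}$$

Put $Q_i=B_i^T\Xi^TY$ and $V_i=C_iZ$. The $i$th term in (8) is $\|Q_i\|_F\|V_i\|_F$ for a full block and $\|Q_i^TV_i\|_F$ for a repeated scalar block.

For a suitable $Y$, the sum of the norms of the rows of $\Xi M(\mathcal X)Z$ equals $\sum_i\langle Q_i,\mathcal X_i(V_i)\rangle$. A full block contributes at most $\|Q_i\|_F\|V_i\|_F$. A repeated scalar block contributes $\mathbf{Tr}\,Q_i^TV_iX_i$. This is at most the nuclear norm of $Q_i^TV_i$, and hence at most $\sqrt s\,\|Q_i^TV_i\|_F$, since the rank is at most $s$. The claim follows from (8). ∎

**COROLLARY 3.2.** *Let $M_1,\dots,M_k$ be stages on pairwise disjoint sets of blocks. If $\nu'(M_k(\Delta)\cdots M_1(\Delta)\zeta)\le\beta\nu(\zeta)$ for all $\zeta$ and all $\|\Delta\|\le1$, then*

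$$\hat\nu'(M_k(\mathcal X)\cdots M_1(\mathcal X)Z)\le\kappa^k\beta\,\hat\nu(Z).$$

*Proof.* Put $\nu^{(j)}(\zeta)=\max_{\|\Delta\|\le1}\nu'(M_k(\Delta)\cdots M_{j+1}(\Delta)\zeta)$. Because the sets of blocks are disjoint, $\nu^{(j)}(M_j(\Delta)\zeta)\le\nu^{(j-1)}(\zeta)$. Also $\nu^{(k)}=\nu'$ and $\nu^{(0)}\le\beta\nu$. Apply Lemma 3.1 to each stage. ∎

## 4. Accuracy of the semidefinite bound

Applying Lemma 3.1 to one layer at a time gives the factor $(1+\kappa/K)^d$, whose exponent is of order $1/K$. To reach the order $1/K^2$, we treat many layers together.

### 4.1. Seminorms attached to the problem

Rescale $(L,D)$ so that $K\rho=1$. Write $r$ for $r(1)$, and put $\theta=\kappa/K$. Fix a lifted perturbation $\mathcal X$ and a unit vector $\tau$. Set $\mathcal E_t=E_t(\mathcal X)/K$ and $Z_0=\zeta_0\tau^T$. By Lemma 2.1, it is enough to bound the Frobenius norm of

$$\hat e=P(I+\mathcal E_d)\cdots(I+\mathcal E_1)Z_0.$$

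Empty layers may be appended when convenient.

The largest residual reachable from a state $\zeta$ after layer $t$ defines a seminorm,

$$\nu_t(\zeta)=\max_{\|\Delta\|\le1}\|P(I+E_d(\Delta))\cdots(I+E_{t+1}(\Delta))\zeta\|.$$

Since the layers are independent,

$$\nu_t\big((I+E_t(\Delta))\zeta\big)\le\nu_{t-1}(\zeta)\qquad(\|\Delta\|\le1).\tag{9}$$

In particular $\nu_t\le\nu_{t-1}$. Lemma 2.2 gives $\hat\nu_0(Z_0)\le r$ and $\|PZ\|_F\le\hat\nu_d(Z)$.

For an interval of layers $J=\{t_0+1,\dots,t_1\}$ and a linear map $F$ on matrices, let $\|F\|_J$ be the least $\beta$ such that $\hat\nu_{t_1}(FZ)\le\beta\hat\nu_{t_0}(Z)$ for all $Z$. Then $\|I\|_J\le1$, and $\|F\|_J\le\|F\|_{J'}$ whenever $J'\subset J$. If $J$ consists of $J_-$ followed by $J_+$, then $\|F_+F_-\|_J\le\|F_+\|_{J_+}\|F_-\|_{J_-}$.

For a set $T$ of layers, let $E_T$ be the product of the $E_t$, $t\in T$, with later layers on the left. Define $\mathcal E_T$ likewise.

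**LEMMA 4.1.** *Let $\mathcal T$ be a family of subsets of $J=\{t_0+1,\dots,t_1\}$. For $\|\Delta\|\le1$,*

$$\nu_{t_1}\Big(\sum_{T\in\mathcal T}E_T(\Delta)\zeta\Big)\le|\mathcal T|^{1/2}\,\nu_{t_0}(\zeta).$$

*Proof.* Let $\xi^T$ be a linear functional bounded in absolute value by $\nu_{t_1}$. Multiply the blocks of layer $t$ by a sign $\epsilon_t$. By (9),

$$\Big|\sum_{T\subset J}\Big(\prod_{t\in T}\epsilon_t\Big)\,\xi^TE_T(\Delta)\zeta\Big|\le\nu_{t_0}(\zeta).$$

Averaging the square over the signs gives $\sum_T(\xi^TE_T(\Delta)\zeta)^2\le\nu_{t_0}(\zeta)^2$. Apply the Cauchy–Schwarz inequality on $\mathcal T$ and maximize over $\xi$. ∎

### 4.2. Short intervals

Expand the ordered product $F_J=\prod_{t\in J}(I+\mathcal E_t)$ as

$$F_J=I+F_J^{(1)}+F_J^{(2)}+R_J,\qquad F_J^{(1)}=\sum_{t\in J}\mathcal E_t,\qquad F_J^{(2)}=\sum_{t,t'\in J,\ t>t'}\mathcal E_t\mathcal E_{t'}.$$

We estimate $F_J^{(2)}$ by a dyadic decomposition. For general triangular sums this costs a logarithm [15], but here Lemma 4.1 makes the scales summable. The first two orders then control the remainder, much as in Lyons's extension theorem for rough paths [16].

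**LEMMA 4.2.** *Let $\ell=|J|$ be a power of two, and put $u=\theta\sqrt\ell$. Then $\|F_J^{(1)}\|_J\le u$. If $u\le1/10$, then also*

$$\|F_J-I-F_J^{(1)}\|_J\le3u^2.$$

*Proof.* The sum $\sum_{t\in J}E_t$ is a single stage. Lemmas 4.1 and 3.1 give the first claim.

Next we show that $\|F_J^{(2)}\|_J\le2u^2$. For $1\le j\le\log_2\ell$, divide $J$ into consecutive intervals $J'$ of length $2^j$, with earlier half $J'_-$ and later half $J'_+$. Each pair $t>t'$ occurs in exactly one of the sums

$$W_j=\sum_{J'}\Big(\sum_{t\in J'_+}E_t\Big)\Big(\sum_{t'\in J'_-}E_{t'}\Big).$$

We can write $W_j=M_2M_1$, where

$$M_1\zeta=\Big(\sum_{t'\in J'_-}E_{t'}\zeta\Big)_{J'},\qquad M_2\big((\zeta_{J'})_{J'}\big)=\sum_{J'}\sum_{t\in J'_+}E_t\zeta_{J'}.$$

These are stages on disjoint sets of blocks. The sum $W_j$ contains $\ell\,2^j/4$ pairs. Lemma 4.1 and Corollary 3.2 therefore give

$$\|F_J^{(2)}\|_J\le\theta^2\sum_{j=1}^{\log_2\ell}\frac{\sqrt{\ell\,2^j}}{2}\le\frac{\theta^2\ell}{2-\sqrt2}\le2u^2.$$

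Finally, we prove by induction on $\ell$ that $\|R_J\|_J\le10u^3$ when $u\le1/10$. For $\ell=1$ the remainder vanishes. Otherwise, let the subscripts $\pm$ refer to the two halves of $J$, and put $v=u/\sqrt2$. From $F_J=F_+F_-$,

$$R_J=R_++R_-+(F_+-I)(F_--I)-F_+^{(1)}F_-^{(1)}.$$

On each half, the first-order term has norm at most $v$. The higher-order terms together have norm at most $2v^2+10v^3\le3v^2$. Hence

$$\|R_J\|_J\le20v^3+6v^3+9v^4\le27v^3\le10u^3.$$

Since $2u^2+10u^3\le3u^2$, the lemma follows. ∎

### 4.3. Bounding the worst-case residual

Put $\sigma^2=r^2-\|a\|^2$. Averaging $\|e\|^2$ over the signs of the layers gives

$$\sum_{T\ne\emptyset}\|PE_T(\Delta)\zeta_0\|^2\le\sigma^2\qquad(\|\Delta\|\le1).\tag{10}$$

When we apply section 3 to such vectors, we absorb $\zeta_0$ into the first stage. The input space is then $\mathbf R$, and the lifted input is $\tau^T$.

**THEOREM 4.3.** *For a layered problem of depth $d$ and multiplicity $s$, and for all $x$, $\rho>0$, and $K\ge1$,*

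$$\bar r(\rho,x)\le\exp(115\,sd/K^2)\;r(K\rho,x).$$

*Proof.* Since $36\kappa_G^2<115$, it suffices to show that $\|\hat e\|_F\le\exp(36\theta^2d)\,r$. Let $\ell_0$ be the least power of two with $\ell_0\ge d$.

*Case 1: $\theta>1/10$.* By Lemma 4.2, each factor $I+\mathcal E_t$ has norm at most $1+\theta\le\exp(10\theta^2)$ on its own layer. Multiply these bounds.

*Case 2: $\theta\le1/10<\theta\sqrt{\ell_0}$.* Let $\ell$ be the largest power of two with $u=\theta\sqrt\ell\le1/10$. Then $\ell<d$ and $u>1/15$. Cover the layers by at most $2d/\ell$ consecutive intervals of length $\ell$. On each of them,

$$\|F_J\|_J\le1+u+3u^2\le\exp(18\theta^2\ell).$$

Multiplying these bounds gives the claim.

*Case 3: $u=\theta\sqrt{\ell_0}\le1/10$.* Take $J=\{1,\dots,\ell_0\}$. By (10), $\|\sum_tPE_t(\Delta)\zeta_0\|\le\sigma\sqrt{\ell_0}$. Lemma 3.1 gives $\|PF_J^{(1)}Z_0\|_F\le u\sigma$. By Lemma 4.2,

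$$\|\hat e\|_F\le\|a\|+u\sigma+3u^2r\le\big(\sqrt{1+u^2}+3u^2\big)\,r.$$

Since $u^2\le2\theta^2d$, this is at most $\exp(7\theta^2d)\,r$. ∎

**THEOREM 4.4.** *For a layered problem of depth $d$ and multiplicity $s$, and for all $x$ and $\rho>0$,*

$$\bar r(\rho,x)\le r(6d\sqrt s\,\rho,\,x).$$

*Proof.* Take $K=6d\sqrt s$. For $\|\Delta\|\le1$, the number $r^2-a^Te(\Delta)$ is nonnegative. As a function of the signs of the layers, it has mean $\sigma^2$. Its other Fourier coefficients are the numbers $-a^TPE_T(\Delta)\zeta_0$. The Fourier coefficients of a nonnegative function are bounded by its mean. With (10), this gives, for $T\ne\emptyset$,

$$|a^TPE_T(\Delta)\zeta_0|\le\sigma^2,\qquad\|PE_T(\Delta)\zeta_0\|\le\sigma.$$

By Corollary 3.2,

$$\|a^TP\mathcal E_TZ_0\|\le\theta^{|T|}\sigma^2,\qquad\|P\mathcal E_TZ_0\|_F\le\theta^{|T|}\sigma.$$

Now $\hat e=a\tau^T+\sum_{T\ne\emptyset}P\mathcal E_TZ_0$. With $\beta=(1+\theta)^d-1$,

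$$\|\hat e\|_F^2\le\|a\|^2+(2\beta+\beta^2)\sigma^2=\|a\|^2+\big((1+\theta)^{2d}-1\big)\sigma^2.$$

Since $2d\theta=\kappa_G/3<\ln2$, the right side is at most $r^2$. ∎

### 4.4. Optimizing the worst-case residual

The form (6) is affine in $(x,\lambda,S,G)$, so minimizing $\bar r$ over $x$ is a single SDP [8, Theorem 5.3]. The two theorems above hold for every $x$, and so they apply to its solutions.

**COROLLARY 4.5.** *For a layered problem, suppose that $\hat x$ minimizes $\bar r(\rho,\cdot)$ within an additive error $\varepsilon$. Then, for every $K\ge1$,*

$$r(\rho,\hat x)\le\varepsilon+\min\big\{e^{115sd/K^2}\phi(K\rho),\ \ \phi(6d\sqrt s\,\rho)\big\}.$$

**REMARK 4.1.** The SDP uses neither $K$ nor the assignment of layers. The same $\hat x$ satisfies all these inequalities at once.

## 5. Complexity analysis

A *$(K,\Gamma)$-estimator* for a class of problems is a polynomial-time algorithm that, given rational data and a rational $x$, returns a number $\tilde r$ with

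$$r(1,x)\le\tilde r\le\Gamma\,r(K,x).$$

The algorithm need not be based on convex optimization.

### 5.1. Saturating a parameter

To rule out an estimator, we need instances that change little when the perturbation level grows by the factor $K$.

Consider a walk $w_0=0,w_1,\dots,w_\ell$ on the integers. At step $t$ it moves from $j$ to $j\pm1$ with probability $(1\pm\delta_{t,j}/K)/2$. Its transition matrix on the reachable sites is a constant matrix plus

$$\frac1{2K}\sum_j\delta_{t,j}\,(\mathbf 1_{j+1}-\mathbf 1_{j-1})\,\mathbf 1_j^T.$$

Each parameter multiplies a matrix of rank one. For an odd function $f$ with $|f|\le1$, the polynomial $g(\delta)=\mathbf Ef(w_\ell)$ is therefore a product of depth $\ell$ with blocks of size one. It satisfies $|g|\le1$ for $\|\delta\|_\infty\le K$. Put $\alpha=g(\mathbf 1)=-g(-\mathbf 1)$.

**LEMMA 5.1.** *Let $K\ge1$. The function $f$ can be chosen with rational values so that $\alpha\ge0.995$ if $\ell\ge12K^2$, and $\alpha\ge0.3\sqrt\ell/K$ if $\ell\le K^2$.*

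*Proof.* In the first case, take $f=\operatorname{sign}$. Hoeffding's inequality gives $\alpha\ge1-2e^{-\ell/(2K^2)}\ge0.995$.

In the second case, take $f(j)=\sin\omega j$, where $\omega=\arctan\ell^{-1/2}$. With $z=\sqrt\ell/K\le1$,

$$\alpha=(1+1/\ell)^{-\ell/2}\ \mathrm{Im}\,(1+\mathrm iz/\ell)^\ell.$$

The last power has modulus at least one and argument in $[\pi z/4,\,1]$. Hence $\alpha\ge e^{-1/2}z/2>0.3z$. A sufficiently close odd rational approximation of $f$, still bounded by one, preserves the inequality. ∎

By a *scalar cascade of length $k$* we mean a residual $M_k(\delta)\cdots M_1(\delta)$ in which $M_1$ is a column vector. Here $M_t=\sum\delta_iB_iC_i$, the factors use disjoint sets of parameters, and each $C_i$ has at most $s$ rows. Let $r_0$ be the largest norm of this residual on the unit cube.

Replace each $\delta_i$ by a copy of $g$ with its own parameters. The walks that belong to one factor run in parallel, with transition matrices tensored by identity matrices of size at most $s$. The result is a layered problem of depth $k\ell$ and multiplicity at most $s$. On the unit cube, $g$ takes every value in $[-\alpha,\alpha]$. Since the cascade is homogeneous of degree $k$, the new problem satisfies

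$$r(K)\le r_0,\qquad r(1)\ge\alpha^kr_0.\tag{11}$$

### 5.2. Optimality of the exponent

**LEMMA 5.2.** *For scalar cascades of fixed length $k$ and fixed $s$, it is NP-hard to distinguish*

(i) *$r_0\le1$ from $r_0\ge1.06^{k/2}$, when $s=1$ and $k\ge2$ is even;*

(ii) *$r_0\le2(3/s)^{(k-1)/2}$ from $r_0\ge3^{-(k-1)}$, when $s\ge3$ and the first threshold is below the second.*

*Proof.* See Appendix B. ∎

**THEOREM 5.3.** *Fix integers $d,s\ge1$, a rational $K\ge\sqrt s$, and a number*

$$1\le\Gamma<\frac1{2\sqrt s}\exp\!\Big(10^{-6}\,\frac{sd}{K^2}\Big).\tag{12}$$

*Unless P = NP, there is no $(K,\Gamma)$-estimator for layered problems of depth $d$ and multiplicity at most $s$.*

*Proof.* We find a number $\gamma>\Gamma$ for which, after scaling the residual, it is NP-hard to distinguish $r(K)\le1$ from $r(1)\ge\gamma$. An estimator would distinguish these cases. Empty layers are added as needed to reach depth $d$.

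Suppose that $s\le1225$. Take $\ell=\lceil12K^2\rceil\le13K^2$ and $k=2\lfloor d/(2\ell)\rfloor$. Lemmas 5.1 and 5.2(i), with (11), give

$$\gamma=(1.06\cdot0.995^2)^{k/2}\ge\tfrac12\,1.04^{\,d/(26K^2)}.$$

Suppose that $s\ge1226$. Take $\ell=\lceil1225K^2/s\rceil$, so that $\ell\le1226K^2/s\le K^2$, and take $k=\lfloor d/\ell\rfloor$. Then $\alpha\sqrt s\ge10.5>2\sqrt{27}$. Lemma 5.2(ii) and (11) give

$$\gamma=\frac\alpha2\Big(\frac{\alpha\sqrt s}{\sqrt{27}}\Big)^{k-1}\ge\frac{5\cdot2^{k-1}}{\sqrt s}\ge\frac{2^{\,sd/(1226K^2)}}{\sqrt s}.$$

In either case, $k=0$ would make the upper limit in (12) smaller than one, so $k\ge1$. In either case $\gamma$ is at least that upper limit. In particular $\gamma>1$, so the two thresholds used are in the right order. ∎

**REMARK 5.1.** Finding a good solution is also hard. Let $e(\delta)$ be the scaled residual in the proof, let $\Gamma$ be rational with $5\Gamma^2\le\gamma$, and consider the residual $(x\,e(\delta),\ 3\Gamma(1-x))$ in one variable $x$. Suppose that $r(1,x)\le\Gamma\phi(K)$. In the first of the two cases, $\phi(K)\le1$, which forces $x\ge2/3$. In the second, $\phi(K)\le3\Gamma$, which forces $|x|\le3\Gamma^2/\gamma<2/3$. Producing such an $x$ is therefore NP-hard.

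### 5.3. Parameters shared between layers

Within a layer, a parameter can be repeated a bounded number of times at bounded cost. Across layers, one repetition is enough to exclude every dimension-free guarantee.

**THEOREM 5.4.** *Consider problems (1) in which $\Delta$ is diagonal and its diagonal positions are divided into three layers satisfying (3), but a parameter may occupy two positions in different layers. Unless P = NP, this class has no $(K,\Gamma)$-estimator for any constants $K,\Gamma\ge1$.*

*Proof.* See Appendix C. ∎

## 6. Examples

### 6.1. Errors in the data and in the solution

The conclusion of [8] proposes the residual

$$(A+\Delta A)(x+\Delta x)-(b+\Delta b),\qquad\|\Delta x\|\le\rho_1,\quad\|[\Delta A\ \ \Delta b]\|_F\le\rho_2.$$

The error $\Delta x$ is the output of a full block with constant input. The matrix $[\Delta A\ \ \Delta b]$ is a second full block, with input $(x+\Delta x,-1)$. It acts on one vector, so the Frobenius and spectral bounds give the same residuals.

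After padding the blocks to make them square, we have $d=2$ and $s=1$. By Theorem 4.4, in every dimension, the SDP bound at radii $(\rho_1,\rho_2)$ is at most the true worst-case residual at $(12\rho_1,12\rho_2)$.

### 6.2. An exponential gap

Suppose that all blocks have size one. Identifying $\mathbf R^2$ with $\mathbf C$ in Lemma 2.1 shows that

$$\bar r(1)\ge\|e(\delta)\|\quad\text{for every complex }\delta\text{ with }\|\delta\|_\infty\le1.\tag{13}$$

Take the walk of section 5.1 with $d$ steps, and put

$$e(\delta)=\mathbf E\,(\cos\omega w_d,\ \sin\omega w_d),\qquad\omega=\arctan(1/K).$$

Then $r(K)\le1$. When all parameters equal $z$, the components of $e$ satisfy the polynomial identity

$$e_1+\mathrm ie_2=\big(\cos\omega+\mathrm i(z/K)\sin\omega\big)^d.$$

Taking $z=-\mathrm i$ in (13) gives

$$\bar r(1)\ge2^{-1/2}(1+K^{-2})^{d/2}\ge2^{-1/2}\exp\big(d/(4K^2)\big)\qquad(K\ge1).$$

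Thus, for $s=1$, the exponent in Theorem 4.3 has the right order without any complexity assumption.

### 6.3. Linear growth in Theorem 4.4

Let $d\ge2$ and $1\le K\le2d/\pi$, and take

$$e(\delta)=1-\prod_{t=1}^d\frac{1+\delta_t/K}{2}.$$

Then $r(K)=1$. Put $\omega=\pi/(2d)$ and choose complex $\delta_t$ with $1+\delta_t/K=e^{\mathrm i\omega}\cos\omega$. Then $|\delta_t|=K\sin\omega\le1$, and the product is a nonzero imaginary number. By (13), $\bar r(1)>r(K)$. For $s=1$, the smallest enlargement that makes (5) valid for all problems of depth $d$ therefore lies between $2d/\pi$ and $6d$.

## 7. Conclusions

For layered uncertainty, the loss in the SDP of El Ghaoui and Lebret is bounded in terms of depth and multiplicity alone. After an enlargement of the uncertainty by $K$, it is at most exponential in $sd/K^2$. For $K\ge\sqrt s$, and unless P = NP, no polynomial-time method improves on this by more than a constant in the exponent and a prefactor $2\sqrt s$.

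Some questions remain open. The constants in the upper and lower bounds are far apart. The linear growth in (5) is shown to be necessary only for this SDP. Our upper bounds do not cover feedback, and their proofs do not give an algorithm for finding a nearly worst perturbation.

## Appendix A. Proof of Lemma 2.1

Take $\rho=1$, and let $r^*$ be the supremum in the lemma. Write $\mathcal F(\lambda,S,G)$ for the matrix of the form (6).

Suppose that $\lambda$ is infeasible. Then the affine space of pairs $(\mathcal F(\lambda,S,G),S)$ misses the open cone of pairs of positive definite matrices. By separation, there are positive semidefinite matrices $\mathcal Z,\mathcal Y$, not both zero, such that

$$\langle\mathcal Z,\mathcal F(\lambda,S,G)\rangle+\langle\mathcal Y,S\rangle$$

is a nonpositive constant on $\mathcal S\times\mathcal G$. If $\mathcal Z=0$, taking $S=I$ gives $\mathcal Y=0$. Hence $\mathcal Z\ne0$.

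Write $\mathcal Z=HH^T$, where $H$ has block rows $Y,W,\tau^T$. Put $Q=L^TY+D^TW$. The constant term and the term linear in $S$ give

$$\lambda(\|Y\|_F^2+\|\tau\|^2)+2\langle Y,a\tau^T\rangle+2\langle W,c\tau^T\rangle\le0,\tag{14}$$

$$\langle S,QQ^T-WW^T\rangle\ge0\qquad(S\in\mathcal S,\ S\ge0).$$

The second condition says that $\|W_i\|_F\le\|Q_i\|_F$ on full blocks and $W_iW_i^T\le Q_iQ_i^T$ on repeated scalar blocks. In the latter case, $W_i=Q_iX_i^T$ for a contraction $X_i$. Thus $W=\mathcal X^*(Q)$ for some lifted perturbation $\mathcal X$. By (3), $Y=0$ implies $W=0$, so $(Y,\tau)\ne0$.

Let $U=\mathcal X(c\tau^T+DU)$. Then $\langle W,c\tau^T+DU\rangle=\langle Q,U\rangle$, which simplifies to

$$\langle W,c\tau^T\rangle=\langle Y,LU\rangle.\tag{15}$$

Inequality (14) becomes

$$\lambda(\|Y\|_F^2+\|\tau\|^2)\le-2\langle Y,e(\mathcal X,\tau)\rangle\le2r^*\|Y\|_F\|\tau\|.$$

Hence $\lambda\le r^*$. Every $\lambda>r^*$ is therefore feasible, and $\bar r(1)\le r^*$.

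Now suppose that all blocks are full and that $\lambda$ is feasible, so that $\lambda>0$. Take a nonzero lifted residual $\hat e=e(\mathcal X,\tau)$ with $\|\tau\|=1$. Put $Y=-\hat e/\|\hat e\|_F$ and solve $W=\mathcal X^*(L^TY+D^TW)$. Sum (6) over the columns of $(Y,W,\tau^T)$. Here $G=0$, and the terms in $S$ have nonpositive sum. By (15), $2\lambda-2\|\hat e\|_F>0$. ∎

## Appendix B. Proof of Lemma 5.2

**Part (i).** By Håstad's theorem [11], given a weighted graph and a number $\beta>0$, it is NP-hard to distinguish a maximum cut of at most $\beta$ from one of at least $1.06\beta$. Let $M$ be the graph Laplacian divided by $4\beta$. Since $M\ge0$, the maximum of

$$|y^TMz|=|\mathbf 1^T\mathbf{diag}(y)\,M\,\mathbf{diag}(z)\,\mathbf 1|$$

over the unit cubes is the maximum cut divided by $\beta$. Multiply $k/2$ copies of this form, with independent parameters.

**Part (ii).** A *unique game* consists of a bipartite graph, a rational probability distribution on its edges, and permutations $\pi_{vw}=\pi_{wv}^{-1}$ of $\{1,\dots,q\}$ attached to the edges. Its *value* is the largest probability, over labelings $l$ of the vertices, that $l(w)=\pi_{vw}(l(v))$. We use the following unconditional consequence of the 2-to-2 games theorem, whose proof was completed by Khot, Minzer, and Safra [13].

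**LEMMA B.1.** *For every $\varepsilon\in(0,1/3)$ there is a $q$ such that it is NP-hard to distinguish unique games with $q$ labels and value at least $1/3$ from those with value at most $\varepsilon$.*

As in the work of Briët, Regev, and Saket [6], we combine the game with a test that separates coordinate vectors from vectors whose entries are all small.

*The averaging operator.* Let $(v,w)$ be a random edge with a uniformly random orientation. Let $\mu$ be the common law of $v$ and $w$, and discard vertices of probability zero. For a family of vectors $z_w\in\mathbf R^q$, define

$$(\mathcal Az)_v(j)=\mathbf E\big[z_w(\pi_{vw}(j))\mid v\big].$$

This operator increases neither $\max_v\|z_v\|$ nor $\mathbf E\|z_v\|^2$. If the value is at most $\varepsilon$ and all $\|z_w\|\le1$, then

$$\mathbf E\,\|(\mathcal Az)_v\|_\infty^2\le\varepsilon.\tag{16}$$

To see this, let $j(v)$ be an index at which $|(\mathcal Az)_v|$ is largest. The left side of (16) is at most $\mathbf E\,z_w(\pi_{vw}(j(v)))^2$. Condition on the orientation. Label each $v$ on the first side by $j(v)$, and give each $w$ on the other side the label $j$ with probability at least $z_w(j)^2$. The conditional expectation is at most the expected value of this labeling, and so at most $\varepsilon$.

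*A test of rank $s$.* Choose $\omega=(\beta,\sigma,\chi)$ uniformly, where $\beta:\{1,\dots,q\}\to\{1,\dots,s\}$, $\sigma\in\{\pm1\}^q$, and $\chi\in\{\pm1\}^s$. Let $H_\omega$ be the $s\times q$ matrix with entry $\sigma_j$ in position $(\beta(j),j)$ and zeros elsewhere. This is the hashing matrix of [7]. Put

$$T(\delta)=\mathbf E_\omega\big[\delta_\omega\,H_\omega^T\,\mathbf{diag}(\chi)\,H_\omega\big].$$

For $\|\delta\|_\infty\le1$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}(y^TT(\delta)z)^2&\le\mathbf E\sum_{i=1}^s(H_\omega y)_i^2(H_\omega z)_i^2\\&=\Big(1-\frac3s\Big)\sum_jy_j^2z_j^2+\frac{\|y\|^2\|z\|^2+2(y^Tz)^2}{s}.\end{aligned}$$

Since $s\ge3$, it follows that

$$\|T(\delta)z\|^2\le\Big(1-\frac3s\Big)\|z\|_\infty^2+\frac3s\|z\|^2\le\|z\|^2.\tag{17}$$

On the other hand, the choice $\delta_\omega=\chi_{\beta(j)}$ makes $T(\delta)$ diagonal, with entry $1$ in position $j$ and $1/s$ elsewhere.

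*The cascade.* With separate parameters for each layer and vertex, set

$$z_v^1=\mathbf E_\sigma[\delta_{v,\sigma}\,\sigma],\qquad z_v^t=T(\delta^{t,v})\,(\mathcal Az^{t-1})_v\quad(2\le t\le k).\tag{18}$$

The residual is $(\eta_vz_v^k)_v$, where the $\eta_v$ are rational and $\mu(v)\le\eta_v^2\le2\mu(v)$. This is a scalar cascade of length $k$. Choose $\varepsilon<1/3$ with $k\varepsilon\le(3/s)^{k-1}$. Then $q$ is a constant, and the construction has polynomial size. By Bessel's inequality and (17), all $\|z_v^t\|\le1$ on the unit cube.

Suppose that the value is at most $\varepsilon$. By (16) and (17),

$$\mathbf E\|z_v^t\|^2\le\varepsilon+\frac3s\,\mathbf E\|z_v^{t-1}\|^2.$$

Hence $\mathbf E\|z_v^k\|^2\le2(3/s)^{k-1}$, and $r_0\le2(3/s)^{(k-1)/2}$.

Suppose instead that a labeling $l$ has value at least $1/3$. Take $\delta_{v,\sigma}=\sigma_{l(v)}$ and $\delta^{t,v}_\omega=\chi_{\beta(l(v))}$. Then $z_v^1=\mathbf 1_{l(v)}$, and all the vectors $z_v^t$ are nonnegative. Define

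$$(\mathcal Pf)(v)=\mathbf E\big[f(w)\,1_{\{l(w)=\pi_{vw}(l(v))\}}\mid v\big].$$

By induction, $z_v^k(l(v))\ge(\mathcal P^{k-1}\mathbf 1)(v)$. The operator $\mathcal P$ is self-adjoint on $L^2(\mu)$, and $\langle\mathbf 1,\mathcal P\mathbf 1\rangle_\mu\ge1/3$. Jensen's inequality for its spectral measure gives $\|\mathcal P^{k-1}\mathbf 1\|_\mu\ge3^{-(k-1)}$. Thus $r_0\ge3^{-(k-1)}$. ∎

## Appendix C. Proof of Theorem 5.4

We first express the maximum norm on $\mathbf R^q$ through a commutator. Index rows and columns by pairs $(u,g)\in\{0,1\}^q\times\{\pm1\}^q$. Let $u^j$ be $u$ with its $j$th bit flipped. Define

$$W_{(u,g),(u^j,g')}=8^{-q}(2u_j-1)\,g_jg'_j,$$

with all other entries zero. For $\xi\in\mathbf R^q$, let $\Lambda(\xi)$ be diagonal, with entry $u^T\xi$ in position $(u,g)$. Since $(u-u^j)^T\xi=(2u_j-1)\xi_j$,

$$y^T\big(\Lambda(\xi)W-W\Lambda(\xi)\big)y'=2^{-q}\sum_u\sum_j\xi_j\,\hat y_j(u)\,\hat y'_j(u^j),\tag{19}$$

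where $\hat y_j(u)=2^{-q}\sum_gg_j\,y(u,g)$, and likewise for $y'$.

For $y,y'$ in the unit cube, Bessel's inequality gives $\sum_j\hat y_j(u)^2\le1$ and $\sum_j\hat y'_j(u)^2\le1$. Each map $u\mapsto u^j$ is a bijection. By the Cauchy–Schwarz inequality, (19) is therefore at most $\|\xi\|_\infty$ in absolute value. Equality holds for $y(u,g)=y'(u,g)=g_j$, where $|\xi_j|$ is largest.

Now take a unique game, and put $\xi_v=\mu(v)(\mathcal Az^1)_v$ with $z^1$ as in (18). These vectors are linear in $\delta$. With separate parameters $y_v,y'_v$ for each vertex, define the scalar residual

$$e(\delta,y,y')=\sum_vy_v^T\big(\Lambda(\xi_v)W-W\Lambda(\xi_v)\big)y'_v.$$

Let $\bar W=\bigoplus_vW$, and let $H\delta$ list the diagonal entries of all the $\Lambda(\xi_v)$. With $Y=\mathbf{diag}(y)$ and $Y'=\mathbf{diag}(y')$,

$$e=\mathbf 1^T\,\mathbf{diag}(\delta)\ [\,H^T\ \ {-H^T}\,]\ (Y\oplus Y')\ (\bar W\oplus\bar W^T)\ (Y'\oplus Y)\,\mathbf 1.$$

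This product has three layers, and each parameter occurs at most twice. Its size is polynomial for fixed $q$. By (19),

$$r(1)=\max_{\|\delta\|_\infty\le1}\mathbf E\,\|(\mathcal Az^1)_v\|_\infty,\qquad r(K)=K^3r(1).$$

If a labeling $l$ has value at least $1/3$, the choice $z_v^1=\mathbf 1_{l(v)}$ gives $r(1)\ge1/3$. If the value is at most $\varepsilon$, then (16) gives $r(1)\le\sqrt\varepsilon$. For $3\Gamma K^3\sqrt\varepsilon<1$, a $(K,\Gamma)$-estimator distinguishes the two cases. Lemma B.1 completes the proof. ∎
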